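\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\sA{\mathscr{A}}
\def\sW{\mathscr{W}}
\def\sH{\mathscr{H}}
\def\hu{\widehat u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Best Subset Selection under Arbitrary Gaussian Designs:\\
A Sharp Sample-Size Threshold and Its Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations best subset selection (BSS) needs to identify the true model in sparse linear regression with Gaussian features of arbitrary covariance. \citet{roy} showed that the geometry of the wrong models affects the answer, and gave sufficient and necessary conditions that do not match. We prove that every covariance matrix and every identifiable signal have a critical sample size $n^*$. BSS fails with high probability below $(1-\alpha)n^*$ and succeeds with high probability above $(1+\alpha)n^*$, apart from an additive term that does not involve the number of features. Up to the same term and universal constants, $n^*$ is the sum of the sparsity and two complexities: a squared Gaussian width of the wrong fits that are close to the truth, and a Hausdorff-type dimension of the residuals of all wrong fits. When the first complexity dominates, we also find the exact constant. We impose no eigenvalue bounds and no restriction on the sparsity or the signal-to-noise ratio.
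\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a pair $(x,y)$ with
\begin{equation}\label{eq:model}
y=x^\top\beta+\varepsilon,\qquad x\sim \mathsf N(0,\Sigma),\qquad \varepsilon\sim\mathsf N(0,\sigma^2),
\end{equation}
where $x\in\R^p$ and $\varepsilon$ are independent, $\sigma>0$, and $\beta$ has support $\cS$ of known size $1\le s<p$. Best subset selection (BSS) estimates $\cS$ by the set of $s$ features with the smallest residual sum of squares. It is the benchmark for variable selection, and integer programming has made it usable on problems of realistic size \citep{bkm}. A basic question is therefore: for a given $(\Sigma,\beta,\sigma)$, at what sample size does BSS begin to find $\cS$?

For independent features much is known. \citet{frg} and \citet{rad} give necessary and sufficient conditions, and \citet{gz} and \citet{rxz} prove abrupt transitions for binary signals. For general $\Sigma$, \citet{wain} gives a sufficient sample size by a union bound over models. \citet{ga} show that this bound is essentially minimax over a class of covariances. For an individual covariance it can be far too large. In a fixed design, \citet{guo} replace eigenvalue conditions by an identifiability margin, and \citet{roy} show that the required margin also depends on how the wrong models are aligned with one another. They measure this alignment through the entropy of the \emph{residualized signals} and the \emph{spurious projections}, and exhibit a correlated Gaussian design that is easier for BSS than the independent one. Their necessary condition covers only models that miss one true feature, and it uses a different margin and smaller complexities than their sufficient condition. We know of no published result that gives matching bounds, or an abrupt transition, for every covariance.

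There are two obstacles. First, the wrong models form a nonconvex set. Gaussian comparison inequalities locate phase transitions for convex sets, but give only one-sided bounds otherwise \citep{gordon,almt,ot}. With a strong signal, BSS succeeds long before the sample covariance approximates $\Sigma$ on sparse vectors, so a fixed-design criterion cannot simply be evaluated at $\Sigma$. Second, success is not monotone in the data, because a new observation can turn a correct selection into a wrong one. Threshold theorems for monotone properties and feasibility problems \citep{friedgut,ns,alt} therefore do not apply. This paper overcomes both obstacles.

Section~\ref{sec:bss} sets up BSS in the geometry of the population. Section~\ref{sec:compl} defines the margin and the two complexities. Section~\ref{sec:main} contains the main theorems and examples. The proofs are in the supplementary sections.

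\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$ and $g$ denotes a standard Gaussian vector. The Gaussian width of a bounded set $A$ is $w(A)=\E\sup_{u\in A}\ip gu$, with $w(\emptyset)=0$. A Gaussian matrix has independent $\mathsf N(0,1)$ entries. We put $\log^-t=\max\{0,-\log t\}$. The letters $c,C$ denote positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide universal constants.

\paragraph{Summary of contributions.}
Let $n^*$ be the largest sample size at which BSS fails with probability at least $1/2$. Let $n_0=1+\sigma^2\log(es)/\tau_*$, where $\tau_*$ is the population identifiability margin.
\begin{enumerate}
\item \emph{The transition is sharp} (Theorem~\ref{thm:sharp}). If $n^*/n_0\to\infty$, the failure probability falls from $1-o(1)$ to $o(1)$ in a window of length $o(n^*)$, whatever the covariance.
\item \emph{Two complexities locate it} (Theorem~\ref{thm:loc}). For every identifiable problem,
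\[
n^*+n_0\asymp s+n_0+\sW^2+\sH .
\]
Here $\sW$ is a Gaussian width of the wrong fits near the truth, and $\sH$ is a dimension of the set of wrong residuals. If $\sW^2$ dominates, then $n^*=(4+o(1))\sW^2$.
\end{enumerate}
The central step in the first result is a strict monotonicity principle. If a wrong model that predicts appreciably worse than the true model ties with it in the sample, then on a slightly smaller sample some wrong model wins by a fixed fraction of the residual sum of squares.

\section{Best subset selection}\label{sec:bss}

Give the span of the random variables $x_1,\dots,x_p,\varepsilon$ the inner product $\ip u{u'}=\E(uu')$, and identify it with $\R^m$. The $n$ sampled values of a variable $u\in\R^m$ then form the vector $Gu$, where $G$ is an $n\times m$ Gaussian matrix. For $\cD\subset\{1,\dots,p\}$, let $V_\cD=\mathrm{span}\{x_j:j\in\cD\}$ and let $\Pi_\cD$ be the orthogonal projection onto $V_\cD$. The residual sum of squares of model $\cD$ is
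\[
R_\cD(n)=\min_{u\in y+V_\cD}\|Gu\|^2 .
\]
For $n\ge|\cD|$ we write $\hu_\cD(n)$ for the minimizer. Thus $\|G\hu_\cD(n)\|^2$ is the training error of the fitted model, and $\|\hu_\cD(n)\|^2$ is its mean squared error on a new observation. Both depend on $G$ only through $G^\top G$.

Let $\sA$ be a nonempty family of \emph{wrong models}, that is, sets $\cD\ne\cS$ of size $s$. Ordinary BSS corresponds to the family of all such sets. Other families describe searches over grouped or otherwise structured supports. Counting a tie as a failure, define
\[
F(n)=\pr\Big\{\min_{\cD\in\sA}R_\cD(n)\le R_\cS(n)\Big\},\qquad n^*=\max\{n:F(n)\ge1/2\}.
\]

The following lemma describes the effect of deleting observations. It applies to a model selected from the data.

\begin{lemma}\label{lem:delete}
Let $s<n_1<n$, and split $G$ into its first $n_1$ rows $G_1$ and the remaining rows $G_2$. Let $\cD$ be a function of $G^\top G$ with $\dim V_\cD=s$. Conditionally on $G^\top G$:
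\begin{enumerate}[label=(\alph*)]
\item $\|\hu_\cD(n_1)\|\ge\|\hu_\cD(n)\|$ with probability at least $1/2$.
\item The law of the following ratios depends only on $(s,n_1,n)$, and
\[
\frac{R_\cD(n_1)}{R_\cD(n)}=(1+o_\pr(1))\frac{n_1-s}{n-s},\qquad
\frac{\|G_2\hu_\cD(n_1)\|^2}{R_\cD(n)}=(1+o_\pr(1))\frac{n_1}{n_1-s}\cdot\frac{n-n_1}{n-s}.
\]
The first relation holds as $n_1-s\to\infty$. The second holds if also $n-n_1\to\infty$.
\end{enumerate}
\end{lemma}

Deleting observations therefore preserves a tie with the true model, to first order. A sharp threshold requires more: the tie must be broken in favor of a wrong model.

\section{The margin and the two complexities}\label{sec:compl}

\subsection{Identifiability margin}

The population versions of the residualized signal and of the margin of \citet{guo} are
\[
\gamma_\cD=(I-\Pi_\cD)x^\top\beta,\qquad \tau_*=\min_{\cD\in\sA}\frac{\|\gamma_\cD\|^2}{|\cS\setminus\cD|}.
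\]
Our only assumption beyond \eqref{eq:model} is qualitative.

\begin{assumption}\label{as}
We have $\tau_*>0$, and $\dim V_\cD=s$ for every $\cD\in\sA\cup\{\cS\}$.
\end{assumption}

Under this assumption all models interpolate when $n\le s$, and $F(n)\to0$ as $n\to\infty$. Hence $s\le n^*<\infty$. We put
\[
n_0=1+\frac{\sigma^2\log(es)}{\tau_*}.
\]
For comparison, Theorem~1 of \citet{roy} requires $n\gtrsim\sigma^2\{\log(es)\log(ep)\}^{1/2}/\tau_*$, with the sample version of the margin, however small its complexities are.

\subsection{Width of the nearby fits}

Fix $\cI\subsetneq\cS$. Remove the component in $V_\cI$ from the error of a wrong fit that shares the features $\cI$ with $\cS$. In units of $\sigma$, the possible results form the set
\[
\cV_\cI=\big\{(\gamma_\cD+z)/\sigma:\ \cD\in\sA,\ \cD\cap\cS=\cI,\ z\in\mathrm{range}(\Pi_\cD-\Pi_\cI)\big\}.
\]
This set combines the two objects of \citet{roy}: each element is a residualized signal plus a vector in the range of a spurious projection. Every $v\in\cV_\cI$ has $\|v\|^2\ge|\cS\setminus\cI|\,\tau_*/\sigma^2$. For $0<\zeta\le1/2$ define
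\begin{equation}\label{eq:W}
\sW_\zeta=\max_{\cI\subsetneq\cS}\,w\Big(\Big\{\frac v{\|v\|^2}:v\in\cV_\cI,\ \|v\|\le\zeta\Big\}\Big),\qquad \sW=\sW_{1/2}.
\end{equation}
The normalization compares the chance correlation of $v$ with the noise to its excess risk $\|v\|^2$. A similarly normalized width appears in linear bandits \citep{katz}.

\subsection{Dimension of the wrong residuals}

A fit that is far from the truth can win only if its sampled residual is much shorter than its population residual suggests. The direction of the residual must then lie near the kernel of $G$, within a tolerance that depends on the direction.

Let $T$ be a nonempty compact subset of the unit sphere, and let $\rho:T\to[0,1/2]$ be continuous. For $d\ge1$ and nonempty $A\subset T$, put $\delta_d(A)=\max\{w(A)/\sqrt d,\ \sup_A\rho\}$. Define
\begin{equation}\label{eq:H}
\sH(T,\rho)=\inf\Big\{d\ge1:\ T\text{ has a finite cover }(A_i)\text{ with }\sum_i\delta_d(A_i)^d\le1\Big\}.
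\end{equation}
A cover that works for $d$ works for every larger $d$. The definition follows that of Hausdorff content, except that pieces are measured by their width and are never counted as smaller than the tolerance. Our second complexity is $\sH=\sH(\cR,\rho)$, where
\[
\cR=\bigcup_{\cD\in\sA}\{u\in\R y+V_\cD:\|u\|=1\},\qquad \rho(u)=\min\{|\ip u\varepsilon|/\sigma,\ 1/2\}.
\]
The next proposition shows that \eqref{eq:H} counts how many observations a set can fit by chance. We will apply it to $\cR$ and also to random sets of fitted residuals.

\begin{proposition}\label{prop:fit}
Let $G$ be an $n\times m$ Gaussian matrix. For $\lambda,\eta\in(0,1)$ there are constants $C_\lambda,c_\eta>0$, depending only on their subscripts, such that for all $(T,\rho)$:
\begin{enumerate}[label=(\alph*)]
\item If $n\ge C_\lambda\sH(T,\rho)$, then $\pr\{\exists u\in T:\|Gu\|\le2\lambda\rho(u)\sqrt n\}\le e^{-n/C_\lambda}$.
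\item If $n\le c_\eta\sH(T,\rho)$, then $\pr\{\exists u\in T:\|Gu\|\le\eta\rho(u)\sqrt n\}\ge1-\eta$.
\end{enumerate}
\end{proposition}

\subsection{Relation to chaining and counting}

The two usual ways of analyzing BSS correspond to two particular covers. The cover with one piece gives the chaining bound $\sH\le1+w(\cR)^2$.

For the counting bound, consider a model with $|\cS\setminus\cD|=k$. On its sphere $\rho\le t_k:=\min\{1/2,(1+k\tau_*/\sigma^2)^{-1/2}\}$, and the sphere is covered by $(C/t_k)^{s+1}$ pieces of width at most $t_k\sqrt{s+1}$. There are at most $(ep/k)^{2k}$ such models, so
\begin{equation}\label{eq:count}
\sH\lesssim s+\max_{k\le s}\frac{k\log(ep/k)}{\log(2+k\tau_*/\sigma^2)}.
\end{equation}
Section~\ref{sec:ex} gives a design for which both bounds are too large by unbounded factors.

\section{Sample complexity of BSS}\label{sec:main}

\subsection{The sharp threshold}

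\begin{theorem}[Sharpness]\label{thm:sharp}
For all $\alpha,\eta\in(0,1/2)$ there is a constant $C$, depending only on $\alpha$ and $\eta$, such that under Assumption~\ref{as},
\begin{align*}
F(n)&\le\eta &&\text{if }\ n\ge(1+\alpha)n^*+Cn_0,\\
F(n)&\ge1-\eta &&\text{if }\ s+Cn_0\le n\le(1-\alpha)n^*.
\end{align*}
\end{theorem}

The theorem allows $n$ to be proportional to $s$. For example, suppose that $s\to\infty$, $\tau_*\ge\sigma^2$, and $p$ is at most a fixed power of $s$. Then $n_0=O(\log s)$, so the transition is sharp for every covariance. By \eqref{eq:count} and Theorem~\ref{thm:loc} below, it occurs at a bounded multiple of $s$. At such sample sizes the fitted true model can itself have a prediction error well above $\sigma^2$.

The proof, in Section~\ref{sec:pf1}, distinguishes two kinds of failure. Failure caused by a nearby fit has an explicit threshold, given by \eqref{eq:W}. In any other failure, the winning model predicts worse than the true model. By Lemma~\ref{lem:delete}, it nevertheless fits a held-out block of the sample as well as the true model does. By Proposition~\ref{prop:fit}(a), this is possible only if the models that fit the rest of the sample form a set of large dimension. By Proposition~\ref{prop:fit}(b), that set fits a shorter block almost exactly, which breaks the tie. A symmetry argument then raises the probability of this event to nearly one.

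\begin{remark}[The additive term]
In the generality of Theorem~\ref{thm:sharp}, the factor $\log(es)$ in $n_0$ cannot be replaced by $o(\log s)$. Take $\Sigma=I$, $\sigma=1$, $p=s+2$, $\beta_1=b^2$ and $\beta_2=\dots=\beta_s=b$. Let $\sA$ consist of the models that replace $\{1,j\}$ by $\{s+1,s+2\}$, for $2\le j\le s$. Fix $a\in(0,2)$, and let $b\to0$ with $nb^2\to a\log s$. The differences $R_\cD-R_\cS$ converge jointly in law to $g_1^2+(\sqrt{a\log s}+g_j)^2-g_{s+1}^2-g_{s+2}^2$. Now let $s\to\infty$. The minimum over $j$ of the second term tends to zero, so $F(n)\to\pr\{g_1^2\le g_2^2+g_3^2\}=2^{-1/2}$. Since $n/n_0\to a/2$, the failure probability has a plateau over a range of length comparable to $n_0$.
\end{remark}

\subsection{Matching sufficient and necessary conditions}

\begin{theorem}[Location]\label{thm:loc}
There are universal constants $c,C>0$ such that under Assumption~\ref{as},
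\[
c\,(s+n_0+\sW^2+\sH)\ \le\ n^*+n_0\ \le\ C\,(s+n_0+\sW^2+\sH).
\]
Along any sequence of problems with $s+n_0+\sH=o(\sW^2)$, we have $n^*=(4+o(1))\sW^2$.
\end{theorem}

The proof is in Section~\ref{sec:pf2}. \citet{roy} proposed that the larger of two geometric complexities governs BSS. Theorem~\ref{thm:loc} establishes such a principle for all Gaussian designs, with the same complexities in both directions and with wrong models at every distance from $\cS$.

\subsection{Illustrative examples}\label{sec:ex}

In both examples $\cS=\{1\}$, $\sA$ contains all other singletons, the features have unit variance, and $x_1$ is independent of the others. We write $\theta=\beta_1^2/\sigma^2$ and $\bar y=y/\|y\|$.

\paragraph{One block of spurious features.}
Let $p\ge3$, and let $x_2,\dots,x_p$ have common correlation $r\in[0,1)$. This is the independent block design of \citet{roy}. We claim that
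\begin{equation}\label{eq:block}
n^*+n_0\asymp1+\frac1\theta+\frac{\log p}{\min\{\theta,1\}/(1-r)+\log(1+\theta)}.
\end{equation}
Put $\Lambda=\E\max_{j\ge2}|\ip g{x_j}|\asymp1+\sqrt{(1-r)\log p}$. The elements of $\cV_\emptyset$ are $\pm\sqrt\theta x_1+bx_j$, with the sign of $\beta_1$. Hence $\sW\lesssim\Lambda/\sqrt\theta$, and $\sW=0$ for $\theta>1/4$. Taking $b=\pm\sqrt\theta$ gives $\sW\ge\Lambda/(2\sqrt\theta)$ for $\theta\le1/8$.

Since $w(\cR)\lesssim\Lambda$, the chaining and counting bounds give the upper bound in
\[
\sH\asymp1+\frac{\log p}{1/(1-r)+\log(2+\theta)}.
\]
For the lower bound, the $p-1$ points $(\bar y+x_j)/\sqrt2$ have mutual distances $\sqrt{1-r}$ and common tolerance $\rho_0=\min\{1/2,(2+2\theta)^{-1/2}\}$. At most $\rho_0^{-d}$ pieces of a cover in \eqref{eq:H} meet these points, so one piece contains at least $(p-1)\rho_0^d$ of them. Its width is at most $\sqrt d$, and Sudakov's inequality gives $(1-r)\log\{(p-1)\rho_0^d\}\lesssim d$. Theorem~\ref{thm:loc} now yields \eqref{eq:block}.

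For weak signals, correlation multiplies the coefficient of $\log p$ by $1-r$. For strong signals, it changes the order of that coefficient only when $1-r\ll1/\log\theta$.

\paragraph{Many blocks.}
Let the spurious features form $M\ge2$ independent blocks of size $L$. Let $\theta\ge4$, and let the correlation $r$ within blocks satisfy $(1-r)\log(2L)\le1/\theta$. Cover $\cR$ by the sets $\{\bar y\cos\phi+x_j\sin\phi\}$ in which $j$ ranges over one block and $\phi$ over an interval of length $\theta^{-1/2}$. There are $O(M\sqrt\theta)$ such sets, each of width $O(\theta^{-1/2})$, and $\rho\le\theta^{-1/2}$. Keeping one feature from each block gives a matching lower bound, as above. Therefore
\[
n^*\asymp1+\frac{\log M}{\log\theta}.
\]
The chaining bound is of order $\log M$ here, and the counting bound is of order $1+\log(ML)/\log\theta$.

\section{Conclusion}

Under any Gaussian design, BSS passes from failure to success at a single critical sample size, provided that this size is large compared with $n_0$. The sparsity, a width and a dimension determine its order. Our results concern random designs with known sparsity. They identify the leading constant only when the width dominates, and finding it in general remains open. They also make no claim that BSS is optimal among all selectors: methods that use a lower bound on the nonzero coefficients can do better on some designs \citep{gta}. The proofs rely on rotation invariance, so an extension to generalized linear models would need new arguments.

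\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary sections}

We use the following standard facts \citep{versh,gordon,muir,janson}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $f$ is $L$-Lipschitz, then $\pr\{f(g)\ge\E f(g)+t\}\le e^{-t^2/(2L^2)}$ and $\mathrm{var}f(g)\le L^2$.
\item\label{F2} (Sudakov; Sudakov--Fernique.) A set $A$ is covered by $\exp\{Cw(A)^2/t^2\}$ sets of diameter at most $t$. An $L$-Lipschitz map multiplies the width by at most $L$.
\item\label{F3} (Chevet; Gordon.) If $G$ is Gaussian with $n$ rows, then $\E\sup_A\|Gu\|\le w(A)+\sqrt n\sup_A\|u\|$. If $A$ consists of unit vectors, then $\E\inf_A\|Gu\|\ge\sqrt{n-1}-w(A)$.
\item\label{F4} For $0<t\le1$, $\pr\{\chi^2_n\le t^2n\}\le(te^{(1-t^2)/2})^n$.
\item\label{F5} (Hotelling.) If $Z$ is an $n\times k$ Gaussian matrix independent of $g$, with $k\le n$, then $g^\top(Z^\top Z)^{-1}g$ has the law of $\chi^2_k/\chi^2_{n-k+1}$ with independent numerator and denominator.
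\item\label{F6} (Hypercontractivity.) If $g,g'$ are independent, $h=(g+g')/\sqrt2$ and $B$ is a Borel set, then $\E\,\pr(h\in B\mid g)^2\le\pr(h\in B)^{4/3}$.
\end{enumerate}

\section{Proof of the main results}

By scaling we take $\sigma=1$. Asymptotic statements refer to arbitrary sequences of problems satisfying Assumption~\ref{as}. Ties between models are broken by a fixed order.

\subsection{Proof of Lemma~\ref{lem:delete}}

As a function of $G^\top G$, choose a basis $z_1,\dots,z_s$ of $V_\cD$ such that $Z=(Gz_1,\dots,Gz_s)$ has orthonormal columns. Put $e=G\hu_\cD(n)/\sqrt{R_\cD(n)}$. By rotation invariance, $(Z,e)$ is a uniformly distributed orthonormal frame, independent of $G^\top G$. Split its rows as in the lemma and let $a=(Z_1^\top Z_1)^{-1}Z_1^\top e_1$. Then
\[
\hu_\cD(n_1)=\hu_\cD(n)-\sqrt{R_\cD(n)}\,\sum_ia_iz_i .
\]
The law of $a$ is symmetric, which gives (a).

The ratios in (b) equal $\|e_1-Z_1a\|^2$ and $\|e_2-Z_2a\|^2$. Their law is thus the same as for $\cD=\cS$. For that model, $R_\cS(n)\sim\chi^2_{n-s}$ and $R_\cS(n_1)\sim\chi^2_{n_1-s}$. By \ref{F5}, $\|G_2\hu_\cS(n_1)\|^2$ has the law of $(1+\chi^2_s/\chi^2_{n_1-s+1})\chi^2_{n-n_1}$. The law of large numbers gives (b). \qed

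\subsection{The threshold for nearby fits}

For $\cD\in\sA$ with $\cD\cap\cS=\cI$, put $v_\cD=(I-\Pi_\cI)(\hu_\cD(n)-\varepsilon)\in\cV_\cI$.

\begin{lemma}\label{lem:near}
Fix $\zeta\in(0,1/2]$, put $q=n-s$, and suppose that $q/n_0\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $2\sW_\zeta\le(1-\zeta)\sqrt q$, then with probability tending to one no $\cD\in\sA$ has both $R_\cD(n)\le R_\cS(n)$ and $\|v_\cD\|\le\zeta$.
\item If $2\sW_\zeta\ge(1+\zeta)\sqrt q$, then $F(n)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\cI$ such that $\cV=\{v\in\cV_\cI:\|v\|\le\zeta\}$ is nonempty, and put $k=s-|\cI|$. Then $k\tau_*\le1$, so $k=o(q)$. Project the sample onto the orthogonal complement of $GV_\cI$, which has dimension $q+k$. The spaces $V_\cI$, $\R\varepsilon$ and $\mathrm{span}\,\cV_\cI$ are mutually orthogonal. The projected samples of $\varepsilon$ and of $v\in\cV_\cI$ can therefore be written as $e$ and $Hv$, where $e$ is a standard Gaussian vector and $H$ is an independent Gaussian matrix.

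If $v$ comes from the model $\cD$, then $R_\cD\le\|e+Hv\|^2$, with equality for $v=v_\cD$. Also $\|e\|^2-R_\cS\sim\chi^2_k$. Put $g=-H^\top e/\|e\|$ and $H'=(I-ee^\top/\|e\|^2)H$. Then $g$ is standard Gaussian and independent of $(e,H')$, and
\begin{equation}\label{eq:diff}
\|e+Hv\|^2-\|e\|^2=\|Hv\|^2-2\|e\|\ip gv,\qquad \|Hv\|^2=\ip gv^2+\|H'v\|^2 .
\end{equation}

(a) The variable $Y=\sup_\cV\ip gv/\|v\|^2$ has mean at most $\sW_\zeta$ and is $(k\tau_*)^{-1/2}$-Lipschitz in $g$. The set $\{v/\|v\|:v\in\cV\}$ has width at most
\[
\zeta\,\E\max\{Y,0\}\le\zeta(\sW_\zeta+\tau_*^{-1/2})\le\{\zeta(1-\zeta)/2+o(1)\}\sqrt q .
\]
By \ref{F1} and \ref{F3}, outside an event of probability $3\exp(-c_\zeta qk\tau_*)$, every $v\in\cV$ satisfies
\[
\|Hv\|^2\ge(1-\zeta+2\zeta^2/3)\,q\|v\|^2,\qquad 2\|e\|\ip gv\le(1-\zeta+\zeta^2/3)\,q\|v\|^2 .
\]
Then $\|e+Hv\|^2>\|e\|^2\ge R_\cS$. The total exceptional probability over all $\cI$ is at most $3\sum_{k\ge1}s^k\exp(-c_\zeta qk\tau_*)$. It tends to zero because $q\tau_*/\log(es)\to\infty$.

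(b) Let $\cI$ attain the maximum in \eqref{eq:W}. Put $\lambda=(1+\zeta)\sqrt q/(2\sW_\zeta)\le1$ and $h=\lambda g+\sqrt{1-\lambda^2}\,g'$, where $g'$ is an independent standard Gaussian vector. Choose $v\in\cV$ to maximize $\ip hv/\|v\|^2$. We can write $g=\lambda h+\sqrt{1-\lambda^2}\,h'$ with $h'$ standard Gaussian and independent of $h$. Hence $\ip gv/\|v\|^2$ has mean $(1+\zeta)\sqrt q/2$ and, by \ref{F1}, variance at most $1/\tau_*=o(q)$. Moreover $\|H'v\|^2/\|v\|^2\sim\chi^2_{q+k-1}$. The difference in \eqref{eq:diff} therefore equals
\[
q\|v\|^2\big\{(1+\zeta)^2\|v\|^2/4-\zeta+o_\pr(1)\big\}.
\]
With probability tending to one this is at most $-\zeta qk\tau_*/2$. Since $\|e\|^2-R_\cS=O_\pr(k)$ and $q\tau_*\to\infty$, the corresponding model beats $\cS$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf1}

We prove that for some $C=C(\alpha,\eta)$,
\begin{equation}\label{eq:claim}
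n'\ge s+Cn_0,\quad n\ge(1+\alpha)n',\quad F(n)\ge\eta\qquad\Longrightarrow\qquad F(n')\ge1-\eta .
\end{equation}
Taking $n=n^*$ gives the second assertion of the theorem. Taking $n'=n^*+\lceil Cn_0\rceil$, for which $F(n')<1/2$, gives the first after $C$ is enlarged.

If \eqref{eq:claim} fails for every $C$, there is a sequence of problems with
\[
(n'-s)/n_0\to\infty,\qquad n\ge(1+\alpha)n',\qquad F(n)\ge\eta,\qquad F(n')<1-\eta .
\]
Write $q=n-s$, $q'=n'-s$ and $B_0=(1+\alpha)/\alpha$. Then $q\ge(1+\alpha)q'$ and $n\le B_0q$. Put $M(j)=\min_{\cD\in\sA}R_\cD(j)$, and let $\cD$ attain $M(n)$. Constants below may depend on $\alpha$ and $\eta$.

\paragraph{Step 1: The winning fit is not nearby.}
Fix $\zeta\in(0,1/2]$ with $(1+\zeta)^2\le(1+\alpha)(1-\zeta)^2$. Since $F(n')<1-\eta$, Lemma~\ref{lem:near}(b) shows that eventually $2\sW_\zeta<(1+\zeta)\sqrt{q'}\le(1-\zeta)\sqrt q$. By Lemma~\ref{lem:near}(a), with probability at least $\eta-o(1)$,
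\begin{equation}\label{eq:step1}
R_\cD(n)\le R_\cS(n)\le(1+o(1))q,\qquad \|v_\cD\|>\zeta .
\end{equation}

\paragraph{Step 2: It predicts worse than the true model.}
The prediction error of the fitted true model is $(1+o_\pr(1))n/q$. We show that, outside an event of probability $o(1)$, the bound $\|v_\cD\|>\zeta$ implies
\begin{equation}\label{eq:step2}
\|\hu_\cD(n)\|^2\ge(1+\zeta^2/2)\,n/q .
\end{equation}
Let $\cI=\cD\cap\cS$ and $k=s-|\cI|$. If $k\tau_*\ge2B_0$, then \eqref{eq:step2} follows from $\|\hu_\cD(n)\|^2\ge k\tau_*$. Otherwise $k\log(es)=O(n_0)=o(q)$, and there are only $e^{o(q)}$ such sets $\cI$.

Fix one of them, let $\cD'$ be the best model in $\sA$ with $\cD'\cap\cS=\cI$, and put $u'=\varepsilon+v_{\cD'}$. Let $Z$ be the sample of an orthonormal basis of $V_\cI$. The vector $u'$ is determined by $Z$ and by the projection of $G|_{V_\cI^\perp}$ onto $\mathrm{col}(Z)^\perp$. Given these, the projection of $Gu'/\|u'\|$ onto $\mathrm{col}(Z)$ is standard Gaussian. The component of $\hu_{\cD'}(n)$ orthogonal to $V_\cI$ is $u'$, and its component in $V_\cI$ has coordinates $-(Z^\top Z)^{-1}Z^\top Gu'$. By \ref{F5},
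\[
\frac{\|\hu_{\cD'}(n)\|^2}{1+\|v_{\cD'}\|^2}\ \overset{d}{=}\ \frac{\chi^2_{s-k}+\chi^2_{q+k+1}}{\chi^2_{q+k+1}},
\]
where the numerator is a $\chi^2_{n+1}$ variable. This ratio is at least $(1-\zeta^2/4)n/q$ outside an event of probability $2e^{-cq}$. A union bound over $\cI$ gives \eqref{eq:step2}.

\paragraph{Step 3: The competitive fits have large dimension.}
Fix $\delta\in(0,1/(2B_0))$ with $(1-\delta)(1+\zeta^2/2)\ge1+\zeta^2/4$. Put
\[
b=\lfloor\delta q\rfloor,\qquad n_1=n-b,\qquad B=\frac{n_1}{n_1-s}\le\frac n{(1-\delta)q}\le2B_0 .
\]
The events \eqref{eq:step1} and \eqref{eq:step2} depend only on $G^\top G$. By Lemma~\ref{lem:delete}, there is a deterministic sequence $\iota\to0$ such that, with probability at least $\eta/2-o(1)$, the vector $u=\hu_\cD(n_1)$ satisfies
\begin{equation}\label{eq:three}
\|G_1u\|^2\le(1+\iota)(n_1-s),\qquad \|u\|^2\ge(1+\zeta^2/4)B,\qquad \|G_2u\|^2\le(1+\iota)Bb .
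\end{equation}
Let $\mathcal U$ be the set of all $\hu_{\cD'}(n_1)$, $\cD'\in\sA$, that satisfy the first two inequalities. It depends only on $G_1$. Put
\[
T=\{u/\|u\|:u\in\mathcal U\},\qquad \rho_1(u/\|u\|)=\min\{\sqrt B/\|u\|,\ 1/2\}.
\]
The function $\rho_1$ is well defined because $\ip u\varepsilon=1$ on $\mathcal U$. Fix $\lambda$ with $(1+\zeta^2/4)^{-1/2}<\lambda<1$. Eventually \eqref{eq:three} implies that some $\bar u\in T$ has $\|G_2\bar u\|\le2\lambda\rho_1(\bar u)\sqrt b$. Apply Proposition~\ref{prop:fit}(a) conditionally on $G_1$. Since $b\to\infty$, we find that with probability at least $\eta/3$ the set $T$ is nonempty and $\sH(T,\rho_1)>b/C_\lambda$.

\paragraph{Step 4: A wrong model wins by a fixed fraction.}
Apply Proposition~\ref{prop:fit}(b), conditionally on $G_1$, with parameter $1/(2\sqrt{B_0})$. Use the first $b'=\lfloor cb\rfloor$ rows $G'$ of $G_2$, where $c<1$ is a small enough constant. On the event from Step 3, with conditional probability at least $1/2$, some $u\in\mathcal U$ has $\|G'u\|^2\le Bb'/(4B_0)\le b'/2$. Put $n_2=n_1+b'$. Since $b'/q$ is bounded away from zero, there is a constant $\kappa>0$ such that, with probability at least $\eta/6$,
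\[
M(n_2)\le(1+\iota)(n_1-s)+b'/2\le t:=(1-\kappa)(n_2-s).
\]

\paragraph{Step 5: From constant to high probability.}
Keep $t$ fixed and let $P_j=\pr\{M(j)\le t\}$. These events are rotation invariant and are preserved when a row is deleted. Lemma~\ref{lem:window} gives $P_{j-1}-P_j\ge P_j(1-P_j)/(20\sqrt n)$ for $2\le j\le n$. Since $P_{n_2}\ge\eta/6$, it follows that $P_{n_3}\to1$ for $n_3=n_2-\lceil n^{2/3}\rceil$.

Now $n^{2/3}=o(q)$, so $M(n_3)\le(1-\kappa/2)(n_3-s)$ with probability tending to one. Also $n_3>n'$ eventually, because $n-n'\ge n/B_0$. Apply Lemma~\ref{lem:delete}(b) to the best wrong model on $n_3$ observations. It gives $M(n')\le(1-\kappa/3)q'$ with probability tending to one. Since $R_\cS(n')=(1+o_\pr(1))q'$, we conclude that $F(n')\to1$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:loc}}\label{sec:pf2}

\paragraph{Upper bound.}
Fix $\zeta\in(0,1/2]$ and $\lambda$ with $(1+\zeta^2)^{-1/2}<\lambda<1$. Suppose that $R_\cD\le R_\cS$ and $\|v_\cD\|>\zeta$. Then $\|\hu_\cD\|^2>1+\zeta^2$, and $u=\hu_\cD/\|\hu_\cD\|\in\cR$ has $\rho(u)=\min\{1/\|\hu_\cD\|,1/2\}$. Moreover $\|Gu\|\le\|G\varepsilon\|/\|\hu_\cD\|$. On the event $\|G\varepsilon\|^2\le\lambda^2(1+\zeta^2)n$, whose probability tends to one, this gives $\|Gu\|\le2\lambda\rho(u)\sqrt n$. Proposition~\ref{prop:fit}(a) and Lemma~\ref{lem:near}(a) therefore show that
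\begin{equation}\label{eq:suff}
\frac n{s+n_0+\sH}\to\infty\quad\text{and}\quad2\sW_\zeta\le(1-\zeta)\sqrt{n-s}\qquad\Longrightarrow\qquad F(n)\to0 .
\end{equation}
If $n^*/(s+n_0+\sW^2+\sH)$ were unbounded, then \eqref{eq:suff} with $\zeta=1/2$ would contradict $F(n^*)\ge1/2$.

\paragraph{Lower bound.}
Recall that $n^*\ge s$. If the lower bound fails, there is a sequence of problems with $(\sW^2+\sH)/(n^*+n_0)\to\infty$. Choose $n$ with $n/(n^*+n_0)\to\infty$ and $n=o(\sW^2+\sH)$. Along a subsequence, either $n=o(\sW^2)$ or $n=o(\sH)$.

In the first case $F(n)\to1$ by Lemma~\ref{lem:near}(b). In the second, Proposition~\ref{prop:fit}(b) gives, with probability at least $3/4$, a model $\cD\in\sA$ and a unit vector $u=ay+z$, $z\in V_\cD$, with $\|Gu\|\le|a|\sqrt n/4$. Almost surely $G$ is injective on each $V_\cD$, so $a\ne0$ and $R_\cD\le n/16$. Meanwhile $R_\cS=(1+o_\pr(1))n$. In both cases $F(n)\ge1/2$ eventually, which contradicts $n>n^*$.

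\paragraph{The exact constant.}
Take a cover in \eqref{eq:H} with $d=2\sH$. At most $2^d$ of its pieces meet $\{u\in\cR:\rho(u)=1/2\}$, and each has width at most $\sqrt d$. By \ref{F1}, this set has width at most $C\sqrt\sH$. It contains $u=(\varepsilon+v)/\|\varepsilon+v\|$ for each $v\in\cV_\cI$ with $\zeta\le\|v\|\le1/2$, and on these points the map $u\mapsto v/\|v\|^2$ is $C\zeta^{-2}$-Lipschitz. By \ref{F1} and \ref{F2},
\[
\sW_\zeta\le\sW\le\sW_\zeta+C\zeta^{-2}\sqrt\sH+C\sqrt{n_0}.
\]
If $s+n_0+\sH=o(\sW^2)$, then $\sW_\zeta/\sW\to1$ for each fixed $\zeta$. By \eqref{eq:suff} and Lemma~\ref{lem:near}(b), every limit point of $n^*/(4\sW^2)$ lies in $[(1+\zeta)^{-2},(1-\zeta)^{-2}]$. Let $\zeta\to0$. \qed

\section{Proof of Proposition~\ref{prop:fit}}

\subsection{Proof of part (a)}

Constants in this subsection depend only on $\lambda$. Choose $c_0,c_1\in(0,1/2)$ so small that
\[
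t\big\{2\lambda+c_0\big(2+\sqrt{2\log(1/t)}\big)\big\}\le t^{c_1}\qquad\text{for all }0<t\le1/2 .
\]
Take a cover in \eqref{eq:H} with $d=2\sH(T,\rho)$. Consider a piece $A$, and put $t=\min\{\delta_d(A),1/2\}$. If $t=0$, then $A$ is a single point with zero tolerance and contributes probability zero. Otherwise $\rho\le t$ on $A$ and $w(A)\le2t\sqrt d$. By \ref{F2}, $A$ splits into $e^{Cd}$ parts of diameter at most $c_0t$.

Let $u_0$ be a point of one part. For $n\ge Cd$, facts \ref{F1} and \ref{F3} show that, outside an event of probability $t^n$, every $u$ in that part has
\[
\|G(u-u_0)\|\le c_0t\big(2+\sqrt{2\log(1/t)}\big)\sqrt n .
\]
If in addition some such $u$ has $\|Gu\|\le2\lambda t\sqrt n$, then $\|Gu_0\|\le t^{c_1}\sqrt n$. By \ref{F4} this has probability at most $t^{cn}$. The piece $A$ thus contributes at most $2e^{Cd}t^{cn}$, which is at most $e^{-n/C_\lambda}\delta_d(A)^d$ when $C_\lambda$ is large. Sum over the pieces. \qed

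\subsection{A measure that avoids small sets}

For part (b) we construct a measure on $T$ that gives little mass to sets of small width. We then pass to a Gaussian image of $T$ in dimension $O(n)$, where only angles need to be controlled. Finally we impose $n$ approximate linear constraints, one at a time. Until Section~\ref{sec:finish}, $T$ is finite and $\rho>0$.

Call $U\subset T$ \emph{$d$-thin} if $U=\bigcup_{\ell\ge1}U_\ell$, where $\rho\le2^{-\ell/2}$ on $U_\ell$, and $U_\ell$ is a union of at most $2^{d\ell}$ pieces, each of diameter at most $2^{-\ell}$ and width at most $2^{-\ell}\sqrt d$.

\begin{lemma}\label{lem:thin}
There is a universal $C_1$ with the following property. If $d\ge1$ and $\sH(T,\rho)>C_1d$, then some probability measure $\mu$ on $T$ has $\mu(U)<2^{-d}$ for every $d$-thin set $U$.
\end{lemma}

\begin{proof}
Suppose not. By the minimax theorem there is a random $d$-thin set $U$ with $\pr(u\in U)\ge2^{-d}$ for every $u$. The sets $T_\ell=\{u:\pr(u\in U_\ell)\ge2^{-d-\ell}\}$ then cover $T$. A subset of $T_\ell$ with mutual distances above $2^{-\ell}$ meets each piece of $U_\ell$ at most once, so it has at most $2^{d\ell+d+\ell}\le2^{3d\ell}$ points. Hence $T_\ell$ splits into at most $2^{3d\ell}$ cells $B$, each within distance $2^{-\ell}$ of a center $u_B$.

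Take $g$ independent of $U$. The maximizer of $\ip gu$ over $B$ belongs to $U_\ell$ with conditional probability at least $2^{-d-\ell}$. Applying \ref{F1} to the intersection of $B$ with each piece of $U_\ell$, we obtain
\[
2^{-d-\ell}\,\pr\Big\{\max_{u\in B}\ip g{u-u_B}\ge2^{-\ell}(\sqrt d+t)\Big\}\le2^{d\ell}e^{-t^2/2}.
\]
Thus $w(B)\le C2^{-\ell}\sqrt{d\ell}$, and $\delta_{C_1d}(B)\le2^{-\ell/2}$ for large $C_1$. Since $\sum_\ell2^{3d\ell-C_1d\ell/2}\le1$ for $C_1\ge8$, we get $\sH(T,\rho)\le C_1d$. This is a contradiction.
\end{proof}

\subsection{A Gaussian image of the set}

Let $A$ be an $N\times m$ Gaussian matrix and $K$ a positive integer. Let $\mathsf d(u,u')$ be the sine of the angle between $Au$ and $Au'$. This is the operator norm distance between the two rank-one projections, so it satisfies the triangle inequality. Put $\omega_\ell=2^{-K\ell}$ and
\[
t(u)=\rho(u)^{9K}\min\Big\{1,\frac{\sqrt N}{\|Au\|}\Big\},\qquad
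B_\ell(u)=\{u'\in T:\ t(u')\le\omega_\ell^9,\ \mathsf d(u,u')\le\omega_\ell^9/2\}.
\]

\begin{lemma}\label{lem:image}
There are universal $K$ and $N_0$ such that the following holds when $N\ge N_0$ and $\sH(T,\rho)>C_1KN$. With probability at least $1-2^{-N}$, some probability measure $\nu$ on $T$ satisfies $\nu(B_\ell(u))\le\omega_\ell^{N/11}$ for all $u\in T$ and $\ell\ge1$.
\end{lemma}

\begin{proof}
All numerical inequalities below hold once $K$ and $N_0$ are large.

\emph{Step 1: If $\nu$ does not exist, $AT$ lies near few lines.}
Only finitely many levels $\ell$ matter, because $t>0$. If $\nu$ does not exist, the minimax theorem gives probability weights $\lambda_{u,\ell}$ such that
\[
\sum_\ell\sum_u\lambda_{u,\ell}\,\omega_\ell^{-N/11}\mathbf 1\{u'\in B_\ell(u)\}\ge1\qquad\text{for all }u'\in T.
\]
Assign $u'$ to a level $\ell$ at which the inner sum is at least $2^{-\ell}$. Among the points assigned to $\ell$, take a maximal set with mutual $\mathsf d$-distances above $\omega_\ell^9$. It meets each $B_\ell(u)$ at most once, so it has at most $2^\ell\omega_\ell^{-N/11}\le\omega_\ell^{-N/10}$ points. Let $\mathcal L_\ell$ be the set of lines spanned by their images under $A$. Say that $u$ is \emph{covered at level $\ell$} if
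\begin{equation}\label{eq:covered}
t(u)\le\omega_\ell^9\quad\text{and}\quad\mathrm{dist}(Au,L)\le\omega_\ell^9\|Au\|\ \text{ for some }L\in\mathcal L_\ell .
\end{equation}
When $\nu$ does not exist, every point of $T$ is covered at some level. When it exists, put $\mathcal L_\ell=\emptyset$. There are countably many possible choices of index sets, so $\mathcal L_\ell$ can be taken to be a measurable function of $A$. It now suffices to construct a random point of $T$ that is covered with probability at most $2^{-N}$.

\emph{Step 2: The random point.}
Take $\mu$ from Lemma~\ref{lem:thin} with $d=KN$. From now on we consider only points in its support. There is a function $\psi$ such that
\[
v(h)=\mathop{\arg\max}_u\{\ip hu-\psi(u)\}
\]
has law $\mu$ when $h$ is standard Gaussian. This is the transport map of \citet{brenier}; the use of such couplings for Gaussian suprema goes back to Fernique. To obtain $\psi$, minimize $\E\max_u\{\ip hu-\psi(u)\}+\int\psi\,d\mu$. This convex function is coercive modulo constants, and its partial derivatives are $\mu(u)-\pr\{v(h)=u\}$.

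Let $\vartheta$ be uniform on the unit sphere of $\R^N$ and let $g$ be standard Gaussian, with $A,\vartheta,g$ independent. Put
\[
\xi=A^\top\vartheta,\qquad A^\perp=(I-\vartheta\vartheta^\top)A,\qquad h=(\xi+g)/\sqrt2,\qquad v=v(h).
\]
Then
\begin{equation}\label{eq:decomp}
A=\vartheta h^\top/\sqrt2+A',\qquad A'=\vartheta(\xi-g)^\top/2+A^\perp .
\end{equation}
Given $(\vartheta,h)$, the columns of $A'$ are independent centered Gaussian vectors with covariance $I-\vartheta\vartheta^\top/2$.

\emph{Step 3: A thin set.}
Fix $\ell$ and write $\omega=\omega_\ell$. Call $u$ \emph{heavy} if the closed ball of radius $\omega^4$ around it has $\mu$-mass at least $\omega^N$, and \emph{light} otherwise. A maximal set of heavy points with mutual distances above $2\omega^4$ has at most $\omega^{-N}$ elements. Call them centers, and partition the heavy points into cells $Q_c$ lying within distance $2\omega^4$ of a center $c$. Define
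\[
\phi_c(h)=\max_{u\in Q_c}\{\ip h{u-c}-\psi(u)\},\qquad
U_{\ell,c}=\{u\in Q_c:\ \psi(u)\le2\omega\sqrt N-\E\phi_c,\ \rho(u)\le2^{-\ell/2}\}.
\]
On $U_{\ell,c}$ we have $\ip h{u-c}\le\phi_c(h)-\E\phi_c+2\omega\sqrt N$, so $w(U_{\ell,c})\le2\omega\sqrt N$. The union $U$ of these sets over all $\ell$ and $c$ is therefore $KN$-thin, and $\pr(v\in U)<2^{-KN}$.

By \ref{F1}, the following bounds hold outside an event of probability $(2\omega^{-N}+2)e^{-N/(4\omega^2)}\le\omega^N$. For every center $c$,
\[
\phi_c(h)\ge\E\phi_c-\omega\sqrt N,\qquad\|Ac\|\le\sqrt N/\omega .
\]
Moreover $\|A'v\|\le\sqrt N/\omega$, and $\|A'(v-c)\|\le2\omega^3\sqrt N$ if $v\in Q_c$.

\emph{Step 4: Four cases.}
Assume these bounds, and suppose that $v$ is covered at level $\ell$ by the line $L$. Put $Z=\ip h{v-c}$ if $v\in Q_c$, and $Z=\ip hv$ if $v$ is light.

\emph{Case 1: $v\in Q_c$ and $|Z|\le\omega\sqrt N$.}
The point $v$ attains the maximum defining $\phi_c$, so $\psi(v)=Z-\phi_c(h)\le2\omega\sqrt N-\E\phi_c$. By \eqref{eq:decomp}, $\|Av\|\le2\sqrt N/\omega$. Thus $t(v)\le\omega^9$ gives $\rho(v)^{9K}\le2\omega^8$, and hence $\rho(v)\le2^{-\ell/2}$. So $v\in U$.

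\emph{Case 2: $v\in Q_c$ and $|Z|>\omega\sqrt N$.}
Now $Z\vartheta/\sqrt2=Av-Ac-A'(v-c)$ and $\|Av\|\le3|Z|/\omega^2$. The distance from $\vartheta$ to $L+\R Ac$ is therefore at most $\sqrt2(3\omega^7+2\omega^2)\le4\omega^2$.

\emph{Case 3: $v$ is light and $|Z|>\omega^{-3}\sqrt N$.}
Now $Z\vartheta/\sqrt2=Av-A'v$, with $\|A'v\|\le\omega^2|Z|$ and $\|Av\|\le|Z|$. So $\vartheta$ is within distance $4\omega^2$ of $L$.

The vector $\vartheta$ is independent of $A$, and it lies within distance $a\le1$ of a fixed two-dimensional subspace with probability $a^{N-2}$. Cases 2 and 3 thus have total probability at most
\[
\omega^{-N/10}(\omega^{-N}+1)(4\omega^2)^{N-2}\le\omega^{N/2}.
\]

\emph{Case 4: $v$ is light and $|Z|\le\omega^{-3}\sqrt N$.}
Now $\|Av\|\le\omega^{-3}\sqrt N$. By \eqref{eq:covered}, $Av$ lies in one of at most $3\omega^{-9-N/10}$ balls of radius $2\omega^6\sqrt N$, which are determined by $A$. Partition $\vartheta^\perp$ into cubes $J$ of side $\omega^6$, in a way that depends only on $\vartheta$. By a volume comparison, the projection of each ball meets at most $C^N$ cubes. So $A^\perp v$ lies in one of at most $M_0=C^N\omega^{-9-N/10}$ cubes, which are determined by $(\vartheta,A^\perp,\xi)$.

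Let $p_J$ be the conditional probability that $v$ is light and $A^\perp v\in J$, given $(\vartheta,A^\perp,\xi)$. Let $\pi_J$ be the same probability given only $(\vartheta,A^\perp)$. The pair $(\xi,g)$ is independent of $(\vartheta,A^\perp)$. By \ref{F6}, H\"older's inequality and $\sum_J\pi_J\le1$,
\[
\E\sum_Jp_J^2\le\E\sum_J\pi_J^{4/3}\le\Big(\E\sum_J\pi_J^2\Big)^{1/3}.
\]
The last expectation is the probability that two independent points with law $\mu$ are light and are mapped into the same cube. They are light and within distance $\omega^4$ with probability at most $\omega^N$. Two points farther apart share a cube with probability at most $\omega^{2(N-1)}$. Hence $\E\sum_J\pi_J^2\le2\omega^N$. By the Cauchy--Schwarz inequality, Case 4 has probability at most $\{M_0(2\omega^N)^{1/3}\}^{1/2}\le\omega^{N/10}$.

Summing over levels, $v$ is covered with probability at most $2^{-KN}+3\sum_\ell\omega_\ell^{N/10}\le2^{-N}$.
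\end{proof}

\subsection{Imposing linear constraints one at a time}

The next lemma is a quantitative form of the energy method for slicing measures, due to Marstrand and Mattila \citep{mattila}. The control of a partition function under added constraints is familiar from perceptron models \citep{ns}.

Let $z_u\in\R^N$, $u\in T$, satisfy $\|z_u\|^2=1-\varsigma_u^2$ with $0<\varsigma_u<1$. Put
\[
\Delta(u,u')=(1-\ip{z_u}{z_{u'}}^2)^{1/2},\qquad k_u(g)=\varsigma_u^{-1}\exp\{-\ip g{z_u}^2/(2\varsigma_u^2)\}.
\]

\begin{lemma}\label{lem:slice}
For every $M\ge1$ there is a constant $C_M$ with the following property. Let $a\ge\max\{n,2\}$, and let $\nu$ be a probability measure with $\iint\Delta^{-2a}\,d\nu\,d\nu\le M^a$. Then, for independent standard Gaussian vectors $g_1,\dots,g_n$,
\[
\pr\Big\{\int\prod_{i\le n}k_u(g_i)\,d\nu(u)<e^{-a}\Big\}\le e^{-a}+C_Mn/a .
\]
\end{lemma}

\begin{proof}
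Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
\[
k_u(g)=\sum_jh_j(0)\|z_u\|^jh_j\Big(\frac{\ip g{z_u}}{\|z_u\|}\Big),\qquad
\E k_uk_{u'}=\sum_jh_j(0)^2\ip{z_u}{z_{u'}}^j=\frac1{\Delta(u,u')}.
\]
Here $h_j(0)^2\le1$, and $h_j(0)=0$ for odd $j$.

\emph{One constraint.}
Let $M_1=e^3M$, and let $\nu'$ be a probability measure with $\iint\Delta^{-a}d\nu'd\nu'\le M_1^a$. We claim that $f=\int k_u\,d\nu'$ satisfies
\begin{equation}\label{eq:onestep}
\E\min\{a,\log^-f(g)\}\le C_M .
\end{equation}
The integral of $1/\Delta$ over $\{\Delta<1/(2M_1)\}$ is at most $2M_12^{-a}$. Outside that set, $|\ip{z_u}{z_{u'}}|\le\lambda:=\{1-(2M_1)^{-2}\}^{1/2}$. The Hermite components $f_j$ of $f$ therefore satisfy $f_0=1$ and $\E f_j^2\le\lambda^j+b_j$, where $b_j\ge0$ and $\sum_jb_j\le2M_12^{-a}$.

Let $P$ be the sum of the components with $\lambda^j\ge2^{-a}$. For these, $\E f_j^2\le(1+2M_1)\lambda^j$, so Lemma~\ref{lem:log} gives $\E\log^-|P|\le C_M$. Also $\E(f-P)^2\le C_M2^{-a}$, so $|f-P|\le2^{-a/4}$ outside an event of probability $C_M2^{-a/2}$. When this bound holds, either $f\ge|P|/2$ or $|P|\le2^{1-a/4}$. In both cases $\min\{a,\log^-f\}\le C(1+\log^-|P|)$. This proves \eqref{eq:onestep}.

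\emph{Iteration.}
For $0\le j\le n$ put
\[
W_j(u)=\prod_{i\le j}k_u(g_i),\qquad Z_j=\int W_j\,d\nu,\qquad
Y_j=\iint\frac{W_j(u)W_j(u')}{\Delta(u,u')^{2a-j}}\,d\nu\,d\nu .
\]
Then $(Y_j)$ is a nonnegative martingale with $Y_0\le M^a$, so it exceeds $(eM)^a$ with probability at most $e^{-a}$. Let $j_*$ be the first $j$ with $Y_j>(eM)^a$ or $Z_j<e^{-a}$, and put $j_*=n$ if there is none. For $j<j_*$, the measure $\nu'=W_j\nu/Z_j$ satisfies $\iint\Delta^{-a}d\nu'd\nu'\le Y_j/Z_j^2\le M_1^a$. By \eqref{eq:onestep},
\[
\E\sum_{j<j_*}\min\{a,\log^-(Z_{j+1}/Z_j)\}\le C_Mn .
\]
If $Z_n<e^{-a}$ and $(Y_j)$ never exceeds $(eM)^a$, then $Z_{j_*}<e^{-a}$ and this sum is at least $a$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of part (b)}\label{sec:finish}

\paragraph{Finite sets.}
Let $a=\lceil C_2n/\eta\rceil$ and $N=600Ja$. Here $C_2$ is a large universal constant, and $J\ge2$ is an integer depending only on $\eta$, chosen below. For small $c_\eta$ we have $\sH(T,\rho)>C_1KN$. Condition on a matrix $A$ for which the measure $\nu$ of Lemma~\ref{lem:image} exists. Put
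\[
\varsigma_u=t(u)^J,\qquad z_u=\sqrt{1-\varsigma_u^2}\,Au/\|Au\| .
\]
Then $\Delta(u,u')\ge\max\{\mathsf d(u,u'),\varsigma_{u'}\}$.

We check the hypothesis of Lemma~\ref{lem:slice}. For $0<b\le\omega_1^9/2$, let $\ell$ be the largest level with $2b\le\omega_\ell^{9J}$, or $\ell=1$ if there is none. Since $t\le\omega_1^9$ on all of $T$, in either case
\[
\{u':\Delta(u,u')\le b\}\subset B_\ell(u),\qquad 2b\ge\omega_\ell^{18J}.
\]
Thus $(\nu\otimes\nu)\{\Delta\le b\}\le(2b)^{N/(198J)}\le(2b/\omega_1^9)^{3a}$. The final bound is trivial for larger $b$. Integration gives $\iint\Delta^{-2a}d\nu\,d\nu\le M^a$ with $M=12\,\omega_1^{-18}$. This constant is universal; in particular, it does not depend on $J$.

Let $\Gamma$ be an independent $n\times N$ Gaussian matrix, and apply Lemma~\ref{lem:slice} to its rows. Outside an event of probability $e^{-a}+C_Mn/a$, some $u\in T$ has
\[
\|\Gamma z_u\|^2\le2\varsigma_u^2\{a+n\log(1/\varsigma_u)\}\le2a\varsigma_u .
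\]
By \ref{F1} and \ref{F3}, the singular values of $\Gamma$ are at least $\sqrt N/2$ outside an event of probability $e^{-N/32}$. The matrix $(\Gamma\Gamma^\top)^{-1/2}\Gamma$ has orthonormal rows, so unconditionally $G=(\Gamma\Gamma^\top)^{-1/2}\Gamma A$ is an $n\times m$ Gaussian matrix. Using $\|z_u\|\ge1/2$, $t(u)\le1/2$ and $t(u)\|Au\|/\sqrt N\le\rho(u)$, we get
\[
\|Gu\|\le\frac{4\|Au\|}{\sqrt N}\sqrt{2a}\;t(u)^{J/2}\le12\cdot2^{-J/2}\sqrt a\,\rho(u).
\]
Choose $C_2$ so that $N\ge N_0$ and all exceptional probabilities sum to at most $\eta$. Then choose $J$ so that the last bound is at most $\eta\rho(u)\sqrt n$.

\paragraph{Compact sets.}
Now let $(T,\rho)$ be general. For $0<b<1/2$ put $\rho_b=\max\{\rho,b\}$. Choose a finite $T'\subset T$ and a map $u\mapsto u'\in T'$ with $\|u-u'\|\le b/\sqrt m$ and $\rho(u)\le2\rho_b(u')$.

Consider a cover of $(T',\rho_b)$ that satisfies the condition in \eqref{eq:H} for some $d$, with piece sizes $\delta_i\in[b,1]$. The preimage in $T$ of the $i$th piece has width at most $2\delta_i\sqrt d$, and $\rho\le\min\{2\delta_i,1/2\}$ on it. Its size $\delta_{16d}$ is therefore at most $\sqrt{\delta_i}$. It follows that $\sH(T,\rho)\le16\,\sH(T',\rho_b)$.

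After dividing $c_\eta$ by $16$, the finite case gives $\pr\{\exists u\in T:\|Gu\|\le\eta\rho_b(u)\sqrt n\}\ge1-\eta$. By compactness, these events decrease to the event in (b) as $b\downarrow0$. \qed

\section{Technical lemmas}

The first lemma is in the spirit of the dimension-free sublevel estimates of \citet{nsv}.

\begin{lemma}\label{lem:log}
Let $B\ge1$ and $0<\lambda<1$. Let $P$ be a real polynomial in a standard Gaussian vector whose Hermite components satisfy $P_0=1$ and $\E P_j^2\le B\lambda^j$. Then $\E\log^-|P|\le C(B,\lambda)$.
\end{lemma}

\begin{proof}
Constants depend only on $(B,\lambda)$. Fix $b>0$ with $e^{2b}\lambda<1$, and let $\Omega$ be the strip $|\mathrm{Im}\,z|<b$ modulo $2\pi$. There is a constant $H$ such that every nonnegative superharmonic function $\Phi$ on $\Omega$ satisfies
\begin{equation}\label{eq:harnack}
\frac1{2\pi}\int_0^{2\pi}\Phi(t)\,dt\le H\inf_{t\in\R}\Phi(t).
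\end{equation}
Indeed, the mean of $\Phi$ over $\{\mathrm{Im}\,z=y\}$ is concave and nonnegative in $y$. Its value at $0$ is thus at most twice its value at any $|y|\le b/2$. The area integral of $\Phi$ over $|\mathrm{Im}\,z|\le b/2$ is at most a constant times the infimum in \eqref{eq:harnack}. This is the weak Harnack inequality, obtained by chaining the mean value inequality along finitely many discs.

For independent standard Gaussian vectors $g,g'$, put $f(z)=P(g\cos z+g'\sin z)$. The contribution of $P_j$ is a trigonometric polynomial of degree at most $j$. Its supremum on $\Omega$ is at most $\sqrt{2j+1}\,e^{jb}$ times its root mean square on the real line. Hence $\E\sup_\Omega|f|\le C$.

Let $f^{(1)},f^{(2)},\dots$ be independent copies of $f$, and put
\[
S_k=\max\Big\{1,\max_{i\le k}\sup_\Omega|f^{(i)}|\Big\},\qquad L_k(z)=\min_{i\le k}\log^-|f^{(i)}(z)|,\qquad e_k=\E L_k(0).
\]
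The function $\Phi=\log S_k-\log\max_{i\le k}|f^{(i)}|$ is superharmonic, and $0\le L_k\le\Phi\le\log S_k+L_k$. For real $t$ the law of $L_k(t)$ does not depend on $t$, and $L_k(0)$ and $L_k(\pi/2)$ are independent. Bound the infimum in \eqref{eq:harnack} using these two points and take expectations. This gives $e_k\le H\{\log(1+Ck)+e_{2k}\}$, and by iteration $e_1\le C_j+H^je_{2^j}$ for every $j$.

Since $\E P=1$ and $\E P^2\le C$, the Paley--Zygmund inequality gives $\pr\{|P|\ge1/2\}\ge c$. Hence $e_k\le\log2+(1-c)^{k-1}e_1$. Choose $j$ with $H^j(1-c)^{2^j-1}\le1/2$. Because $P$ is a nonzero polynomial, $e_1$ is finite, and we conclude that $e_1\le2(C_j+H^j\log2)$.
\end{proof}

The second lemma concerns monotone events. A threshold theorem for subspaces over finite fields is due to \citet{rossman}, and the rotation argument at the end of the proof is that of \citet{ko}.

\begin{lemma}\label{lem:window}
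Let $G$ be a Gaussian matrix with $n\ge2$ rows. Let $E$ be an event invariant under $G\mapsto OG$ for all orthogonal $O$. Let $E'\supset E$ be an event that depends only on the first $n-1$ rows. Then
\[
\pr(E')-\pr(E)\ge\frac{\pr(E)\{1-\pr(E)\}}{20\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $f=\mathbf 1_E$, with Hermite components $f_j$, and let $\E_n$ integrate out the last row. Then
\begin{equation}\label{eq:infl}
\pr(E')-\pr(E)=\E(f-\mathbf 1_{E'})^2\ge\E(f-\E_nf)^2=\sum_{j\ge1}\E(f_j-\E_nf_j)^2 .
\end{equation}
Suppose $f_j\ne0$. Under the usual isometry, $f_j/(\E f_j^2)^{1/2}$ corresponds to a unit tensor $\Psi\in(\R^n)^{\otimes j}\otimes(\R^m)^{\otimes j}$. It is invariant under simultaneous rotation of the factors $\R^n$.

Let $e_1,\dots,e_n$ be the standard basis. Let $D_{ik}$ be the sum of the $j$ operators that apply $e_ie_k^\top$ to one of the factors $\R^n$. For a unit vector $\vartheta$, put $D_\vartheta=\sum_{i,k}\vartheta_i\vartheta_kD_{ik}$. This operator is self-adjoint, and $\E_n$ acts as the orthogonal projection onto $\ker D_{e_n}$. By the Cauchy--Schwarz inequality,
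\[
\frac{\E(f_j-\E_nf_j)^2}{\E f_j^2}\ge\frac{\ip\Psi{D_{e_n}\Psi}^2}{\|D_{e_n}\Psi\|^2}.
\]
By invariance, both quantities on the right can be computed by replacing $e_n$ with a uniform $\vartheta$ and averaging. Since $\sum_iD_{ii}=jI$, we have $\ip\Psi{D_{e_n}\Psi}=j/n$. Next, $\sum_{i,k}D_{ki}D_{ik}$ equals $njI$ plus $j(j-1)$ operators that each exchange two factors. Hence $\sum_{i,k}\|D_{ik}\Psi\|^2\le nj+j^2$. The fourth moments of $\vartheta$ now give
\[
\|D_{e_n}\Psi\|^2=\frac{j^2+\sum_{i,k}\|D_{ik}\Psi\|^2+\sum_{i,k}\ip{D_{ik}\Psi}{D_{ki}\Psi}}{n(n+2)}\le\frac{3j^2+2nj}{n^2}.
\]
The ratio above is thus at least $j/(3j+2n)$. So the right side of \eqref{eq:infl} is at least $\frac15\sum_j\min\{1,j/n\}\E f_j^2$.

Finally, let $k=\lceil\sqrt n\rceil$, $\phi=\pi/(2k)$, and $G_i=G\cos(i\phi)+G'\sin(i\phi)$, where $G'$ is an independent copy of $G$. The matrices $G_0$ and $G_k$ are independent, so
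\[
2\pr(E)\{1-\pr(E)\}\le k\,\pr\{f(G_0)\ne f(G_1)\}=2k\sum_j(1-\cos^j\phi)\,\E f_j^2 .
\]
Since $1-\cos^j\phi\le2\min\{1,j/n\}$ and $k\le2\sqrt n$, the lemma follows.
\end{proof}

\end{document}
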